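# The Best Direction for Ranking Resource Constrained Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangean algorithms for the resource constrained shortest path problem (CSP) close their duality gap by ranking paths in the direction given by the optimal multipliers. We ask whether one can compete with the best direction in hindsight. Let $D$ be the number of paths that this direction ranks, ties included. The optimal multipliers may rank exponentially many paths although $D\le 2$. For any fixed number of resources we give a Las Vegas algorithm that solves CSP after ranking at most $5D$ paths in expectation. Its remaining work is the number of edges times a polylogarithm of $D$, the graph size and the weights. For a prescribed cost bound we find, with high probability, a direction within a factor $1+\varepsilon$ of the best without any ranking. The main tool is a near-linear size structure for approximately counting and sampling short paths. We assume non-negative integral data and cycles of positive cost, and paths may repeat nodes.

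## 1 Introduction

An instance of CSP consists of a directed graph with $n$ nodes and $m$ edges, two nodes $s$ and $t$, and a vector $\lambda$ of $k$ resource limits. An edge $e$ carries a cost $c_e\in[0..C]$ and a resource vector $r_e\in[0..R]^k$. We write $c_p$ and $r_p$ for the sums along a path $p$. An $s$-$t$ path is *feasible* if $r_p\le\lambda$, and $OPT$ is the least cost of a feasible path.

Handler and Zang [HZ80] solve a Lagrangean relaxation and then list paths by increasing reduced cost until optimality is proved. Mehlhorn and Ziegelmann [MZ00] view paths as points in resource-cost space. The relaxation then selects a facet of the lower hull, and ranking sweeps a hyperplane parallel to this facet. Carlyle, Royset and Wood [CRW08] also enumerate with optimized multipliers. Santos, Coutinho-Rodrigues and Current [SCC07] choose another direction heuristically and evaluate it by experiment. Recent practical codes use bidirectional search [TCH19, ATHK21].

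The picture of [MZ00] raises a question that seems not to have been studied. The hull facet depends only on extreme points, whereas the work of the sweep depends on the points behind them. *Can we find the direction that sweeps the fewest paths, and can we do so much faster than the sweep itself?*

The least number $D$ of swept paths is a one-sided Tukey depth. For explicitly listed points, computing it is linear programming with violated constraints [Mat95, Cha05], and Aronov and Har-Peled [AH08] give approximation schemes. These methods read every point, and we have exponentially many. In an acyclic graph, best-first branch and bound with a fresh relaxation for each partial path is easily seen to take time $D$ *times* a polynomial. We obtain time $O(D)$ *plus* a near-linear term for fixed $k$. We know of no earlier guarantee of this kind.

Section 2 shows that the hull direction can be exponentially worse than the best one, even with the usual pruning tests.

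In Section 3 we approximately count and sample paths below a length threshold, for counts up to $K$, after $O(m\log^6(2mK)/\varepsilon)$ operations. The closest earlier result is the scheme of Mihalák, Šrámek and Widmayer [MSW13] for acyclic graphs, which takes $O(mn^3\varepsilon^{-1}\log n)$ bit operations. It rounds at every node of a path, so a factor $mn$ remains even if its counts are cut off at $K$. We remove the factor $n$ by first compressing the $K$ shortest paths to polylogarithmically many hops.

Section 4 finds a direction within a factor $1+\varepsilon$ of the best for fixed $k$, and within $2k+3$ for arbitrary $k$. For arbitrary $k$, every constant factor is NP-hard. Section 5 gives the exact algorithm.

## 2 Ranking Directions

We assume that every cycle has positive cost, that $m\ge n-1$, that $t$ is reachable from $s$, and, without loss of generality, that $\lambda\in[0..nR]^k$. Parallel edges are allowed. Paths may repeat nodes, as they do in the ranking algorithm of Eppstein [Epp98]. We use the following observation twice.

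> (∗) If edge lengths are non-negative and cycles are positive, then for every path with at least $nK$ edges there are $K$ strictly shorter paths with the same ends.

Indeed, some node is visited $K+1$ times, and we may cut out the part between its first visit and any later one.

A *direction* is a vector $y\in\mathbb R^k_{\ge0}$. The *value* of an $s$-$t$ path in this direction is
$$L_p(y)=c_p+y\cdot(r_p-\lambda).$$
Up to a constant, this is its length under the edge lengths $c_e+y\cdot r_e$. The relaxation maximizes $\min_pL_p(y)$. For a *level* $z\in[0..nC]$ put
$$N(y,z)=|\{p: L_p(y)\le z\}|,\qquad D(z)=\max\Big\{1,\ \min_{y\ge0}N(y,z)\Big\}.$$
The function $D(z)$ is non-decreasing. Let $z^*=OPT$ if a feasible path exists and $z^*=nC$ otherwise. The *depth* of the instance is $D=D(z^*)$.

*Geometric interpretation:* $N(y,z)$ counts the points $(r_p,c_p)$ on or below the hyperplane of slope $-y$ through $(\lambda,z)$. These include all feasible paths of cost at most $z$. On a feasible instance, a sweep that runs until the next value exceeds the best feasible cost found lists exactly $N(y,OPT)$ paths. Several sweeps cannot cover the corner $(\lambda,OPT)$ more cheaply, since one of them must reach it.

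Points on the hyperplane have to be counted. In the usual encoding of a solvable Subset Sum instance, every path lies on one line through the corner.

*Running times* count arithmetic operations. We write $\Lambda_K=\log_2(2mK(C+R+1))$. A computation with count parameter $K$ uses weights and directions of $(k\Lambda_K)^{O(1)}$ bits.

**Theorem 1.** *For every $d\ge3$ there is a single resource instance with $d+1$ nodes, $2d+2$ edges and $O(d)$-bit data that has depth at most $2$, but in which at least $2^{d-1}$ paths have value less than $OPT$ under the unique optimal multiplier.*

*Proof.* Let $w_i=2^{d+2}+2^{i+1}$ for $1\le i\le d$, let $W=\sum_i w_i$, and let $\lambda=W/2$. Join $s$ to $t$ by a chain of $d$ stages. Stage $i$ has two parallel edges, with $(c,r)=(2w_i+1,0)$ and $(1,w_i)$. Add two direct $s$-$t$ edges, with $(c,r)=(W+d,0)$ and $(W+d-1,W/2)$.

Every chain path has $c_p+2r_p=2W+d$. Thus feasible chain paths cost at least $W+d$, and $OPT=W+d-1$. Moreover, every chain path has $L_p(2)=W+d>OPT$. Hence $D\le2$.

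All paths satisfy $c_p+r_p\ge W+d$. Equality holds for the first direct edge and for the chain path with $r_p=W$. These two lie strictly on opposite sides of the limit, so $y=1$ is the unique optimal multiplier.

The subset sums of the $w_i$ are distinct. By complementation, $2^{d-1}$ chain paths have $r_p>W/2$. Both $r_p$ and $W/2$ are even, so these paths have
$$L_p(1)=W+d-(r_p-W/2)\le W+d-2<OPT.\qquad\square$$

*Pruning:* Tests in the style of [AAN83, BC89] discard an edge or a partial path if all its completions are infeasible, or all cost at least the upper bound, or all have value at least the upper bound. In direction $y=1$ they remove no chain edge and no chain prefix with at most $d/3$ stages. Such a piece involves weights of total less than $W/2$, so it has a feasible completion and also a completion with $r_p>W/2$. Dominance removes none of these prefixes either, because prefixes ending at the same node have equal $c+2r$ and distinct $r$.

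## 3 Counting Paths without Ranking Them

In this section edges have non-negative rational lengths $\ell_e$, and cycles have positive length.

**Theorem 2.** *Let $K\ge1$ be an integer and $0<\varepsilon\le1$. In $O(m\log^6(2mK)/\varepsilon)$ operations one can deterministically build a representation of a finite set $\mathcal H$ of $s$-$t$ paths and an integral step function $A$ with the following properties. Let $\mathcal H(x)$ be the set of paths in $\mathcal H$ of length at most $x$.*

1. *$\mathcal H$ contains $K$ shortest paths, or all paths if there are fewer.*
2. *$|\mathcal H(x)|\le A(x)\le(1+\varepsilon)|\mathcal H(x)|$ for all $x$.*
3. *Given $x$, each index in $[1..A(x)]$ decodes to a path in $\mathcal H(x)$ or to a blank, in time polylogarithmic in $2mK/\varepsilon$. Each path in $\mathcal H(x)$ has exactly one index.*

Decoded paths are given implicitly. An extra factor $O(k)$ in time provides $c_p$ and $r_p$. Properties 1 and 2 imply:
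$$\text{if }A(x)<K,\text{ then }\mathcal H(x)\text{ contains all paths of length at most }x.\tag{1}$$

The construction describes a path by its deviations from a default choice of edges, as in [Epp98]. We change the default after each deviation, so that $O(\log K)$ deviations suffice. This is an analogue, for ranks, of the heavy path decompositions used to balance acyclic graphs [GJL21]. The rounding of counts follows [GKM+11, MSW13].

*Proof.* Attach a new target to $t$ by a zero edge and call it $t$ again. Delete the nodes that cannot reach it, and split nodes by zero edges until all outdegrees are at most two. This preserves the paths and leaves $n'=O(m)$ nodes.

Number the edges. Order the $v$-$t$ paths by length, breaking ties lexicographically by edge sequence. The *rank* of a path is its position in this order. Prepending an edge preserves the order and therefore cannot decrease a rank. By (∗), a path of rank at most $K$ has fewer than $2^b$ edges, where $b=\lceil\log_2(n'K)\rceil$.

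A *default* $\pi$ selects one outgoing edge at each node other than $t$. A path to $t$ either follows $\pi$ throughout, or splits uniquely into a run along $\pi$, one edge outside $\pi$, and a *remainder*.

Put $J_0=1$ and $J_{i+1}=J_i+\lceil J_i/2\rceil$, and let $I$ be the first index with $J_I\ge K$. We build an acyclic graph $H$ with layers $0,\dots,I$. Layer $i$ uses a default $\pi_i$, which is chosen below.

*The layers:* Layer $i$ has the nodes $(v,i,j)$ for $0\le j\le b$. Each edge of $H$ stands for a path of the input graph and inherits its length.

- For $j<b$, an edge from $(v,i,j)$ to $(v,i,j+1)$ stands for the empty path.
- For $j<b$, if $\pi_i$ can be followed from $v$ for $2^j$ steps and this leads to $w$, an edge from $(v,i,j)$ to $(w,i,j+1)$ stands for these steps.
- For $i>0$, if $(v,w)$ is an edge outside $\pi_i$, an edge from $(v,i,b)$ to $(w,i-1,0)$ stands for it.

Edges of the second kind are computed by doubling. The nodes $(t,i,b)$ are *terminal*, and a *route* is a path in $H$ that ends in a terminal node.

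A route from $(v,i,0)$ spells a $v$-$t$ path. Different routes from this node spell different paths. Indeed, a path determines the number of edges in its maximal initial run along $\pi_i$, this number has one binary expansion, and the same argument applies to the remainder in the next layer.

Routes have at most $h=(b+1)(I+1)=O(\log^2(2mK))$ edges. The graph $H$ has $O(mh)$ nodes, and its outdegrees are at most two.

*The counts:* Let $\xi=\varepsilon/(2h)$. Define a grid by $g_0=0$ and $g_{j+1}=\lfloor(1+\xi)(g_j+1)\rfloor$. Rounding a non-negative integer up to the grid multiplies it by at most $1+\xi$, and $g_j+1\ge(1+\xi)^j$.

At a terminal node $u$, let $A_u(x)$ be $1$ for $x\ge0$ and $0$ otherwise. At any other node, let $A_u(x)$ be
$$\sum_{e=(u,u')}A_{u'}(x-\ell_e),\tag{2}$$
rounded up to the grid. By induction, $A_u(x)$ is at least the number of routes from $u$ of length at most $x$, and at most $(1+\xi)^h\le1+\varepsilon$ times that number.

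There are at most $2^h$ routes from $u$. So $A_u$ is a monotone step function with $O(h^2/\varepsilon)$ steps, and it is obtained by merging the lists of at most two successors. The total time is $O(mh^3/\varepsilon)$.

To decode an index at $u$, divide $[1..A_u(x)]$ into one block for each term of (2) and a final block of blanks. Then continue at the successor whose block contains the index. Each route of length at most $x$ is reached from exactly one index.

*The defaults:* We maintain the invariant that, for every $v$, the routes from $(v,i,0)$ spell all $v$-$t$ paths of rank at most $\min\{J_i,K\}$.

Let $\pi_0$ select the lowest numbered edge that starts a shortest path to $t$. Paths of rank one follow $\pi_0$, so the invariant holds for $i=0$. Once layer $i<I$ and its counts are known, put
$$q_w=\min\{x:A_{(w,i,0)}(x)\ge J_i\},$$
with $q_w=\infty$ if there is no such $x$. Let $\pi_{i+1}$ select at $v$ the edge $e=(v,w)$ that minimizes $\ell_e+q_w$, preferring the lower number in a tie.

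Consider a path of rank at most $\min\{J_{i+1},K\}$. Its initial run has fewer than $2^b$ edges and can be spelled in layer $i+1$. By Lemma 1 below, its remainder, if any, can be spelled from layer $i$. This proves the invariant.

Finally, let $\mathcal H$ consist of the paths spelled from $(s,I,0)$, and let $A=A_{(s,I,0)}$. $\square$

**Lemma 1.** *Assume the invariant for layer $i<I$. If a path of rank at most $J_{i+1}$ has a remainder with respect to $\pi_{i+1}$, then the remainder has rank at most $J_i$.*

*Proof.* Suppose the path leaves the default at $v$ by the edge $e'=(v,w')$, and its remainder $p'$ has rank greater than $J_i$. Let $e=(v,w)$ be the default edge at $v$.

The first $J_i$ paths from $w'$ are spelled from layer $i$ and are no longer than $p'$. Hence $q_{w'}\le\ell(p')$, and
$$\ell_e+q_w\le\ell_{e'}+q_{w'}\le\ell(e'p').\tag{3}$$
In particular $q_w$ is finite. The counts overestimate by a factor of at most two, so at least $\lceil J_i/2\rceil$ paths from $w$ have length at most $q_w$.

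With $e$ prepended, all these paths precede $e'p'$. This also holds in case of equal length, since then (3) is tight and $e$ has a lower number than $e'$. At least $J_i$ paths starting with $e'$ precede $e'p'$ as well. Thus $e'p'$ has rank greater than $J_{i+1}$, and so does the whole path. This is a contradiction. $\square$

## 4 Finding a Good Direction

Theorem 2 evaluates one direction. It remains to minimize $N(\cdot,z)$, a non-convex step function that may have exponentially many pieces.

**Theorem 3.** *Let a level $z$, an accuracy $0<\varepsilon\le1$ and an error probability $0<\delta\le1/2$ be given, and put $\Lambda=\Lambda_{D(z)}$. With probability at least $1-\delta$, one can find a direction $y$ with*

*(a) $N(y,z)\le(1+\varepsilon)D(z)$, in expected time $(\gamma/\varepsilon)^{k+2}\,m\,(k\Lambda)^{O(1)}\log(1/\delta)$, where $\gamma$ is an absolute constant;*

*(b) $N(y,z)\le(2k+3)D(z)$, in expected time $m\,(k\Lambda)^{O(1)}\log(1/\delta)$.*

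In an acyclic graph $\log_2 D(z)\le m$, so (a) is then a fully polynomial randomized approximation scheme for every fixed $k$.

We regard each path as a constraint on $y$, keep each constraint with probability about $1/D(z)$, and solve the resulting linear program. Section 4.1 shows that the solution has a reasonable chance of being good. The sample may itself be exponentially large, and Section 4.2 shows how to avoid drawing most of it.

### 4.1 A Random Linear Program

Fix $z$ and an integer $K\ge1$, which serves as a guess for $D(z)$. Put $U=n(K+1)(C+R+1)$ and $M=(k+1)!\,U^{k+1}$, and let $Y=[0,M]^k$. The *constraint* of a path $p$ is
$$L_p(y)\ge z+1/M.$$
Let $V(y)$ be the set of paths whose constraints are violated at $y$. Clearly $N(y,z)\le|V(y)|$.

**Lemma 2.** *If $D(z)\le K$, then $|V(y^*)|\le K$ for some $y^*\in Y$.*

*Proof.* Let $X$ be the set of paths of value at most $z$ in a best direction. By (∗), each of them has fewer than $nK$ edges. Let $F$ be the finite set of paths outside $X$ with fewer than $n(K+1)$ edges.

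Any path with at least $n(K+1)$ edges can be shortened, one simple cycle at a time, until its number of edges lies in $[nK,n(K+1))$. It then belongs to $F$, and its value has not increased in any direction.

Now maximize $\mu$ subject to $y\ge0$, $0\le\mu\le1$ and $L_p(y)\ge z+\mu$ for $p\in F$. The optimum is positive. The coefficients are integers of absolute value at most $U$. By Cramer's rule, an optimal vertex $(y^*,\mu)$ has $y^*\in Y$ and $\mu\ge1/M$. Hence $V(y^*)\subseteq X$. $\square$

Let $\Pi=\bigcup_{y\in Y}V(y)$. A path in $\Pi$ costs less than $z+1+kMnR$, and a path of cost $c$ has fewer than $n(c+1)$ edges. Thus $\Pi$ is finite, and each of its constraints has $(k\Lambda_K)^{O(1)}$ bits.

For $S\subseteq\Pi$, let $y(S)$ be the lexicographically least point of $Y$ that satisfies the constraints of $S$, if there is one. In that case $S$ has a *basis*: a subset $B$ with $|B|\le k$ and $y(B)=y(S)$. To see this, apply Helly's theorem to the halfspaces of $S$ together with the convex set of points in $Y$ that are lexicographically less than $y(S)$.

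The next proof combines the sampling lemma of Gärtner and Welzl [GW01] with subsampling in the manner of Clarkson and Shor [CS89].

**Lemma 3.** *Let $D(z)\le K$, and let $a,\beta>0$ satisfy $a\beta\le2k$. Put each path of $\Pi$ into $S$ independently with probability $\theta=a/(K+a)$. With probability at least*
$$\sigma=\tfrac12\exp(-a)\Big(\frac{a\beta}{2k}\Big)^k,$$
*the point $y(S)$ exists and $|V(y(S))|\le(1+\beta)K$.*

*Proof.* Take $y^*$ from Lemma 2 and let $\Pi'=\Pi\setminus V(y^*)$. Then $y(T)$ exists for every $T\subseteq\Pi'$. Draw $T$ by including each path of $\Pi'$ independently with probability $\eta=2k/(\beta K+2k)$.

For $p\in\Pi'$, let $\alpha_p$ be the probability that $p$ is violated at $y(T\setminus\{p\})$. This event is independent of whether $p\in T$. If it occurs and $p\in T$, then $p$ lies in every basis of $T$. Therefore $\eta\sum_p\alpha_p\le k$, and
$$\mathbf E\,|V(y(T))\cap\Pi'|=(1-\eta)\sum_p\alpha_p\le\frac{k(1-\eta)}{\eta}=\frac{\beta K}{2}.$$
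By Markov's inequality and $|V(y^*)|\le K$, we have $|V(y(T))|\le(1+\beta)K$ with probability at least $1/2$.

Observe that
$$\frac{a\beta}{2k}\le\frac{\theta}{\eta}=\frac{a\beta K+2ka}{2kK+2ka}\le1.$$
We may therefore generate $S$ by keeping each path of $T$ with probability $\theta/\eta$ and adding each path of $V(y^*)$ with probability $\theta$.

Given $T$, a fixed basis of $T$ survives with probability at least $(a\beta/2k)^k$. Independently, nothing is added with probability at least $(1-\theta)^K\ge\exp(-a)$. If both events occur, then $y(S)=y(T)$. $\square$

### 4.2 Solving the Program

Our separation routine will sometimes answer with a constraint that is not in the sample. The following lemma shows that this is harmless as long as the constraint spares the optimum.

**Lemma 4.** *Let $P\subseteq Y$ be a non-empty polytope, and let $\hat y$ be its lexicographically least point. Suppose that $P$ and $Y$ are described by inequalities of at most $\varphi$ bits each. Suppose further that an oracle, given $y\in Y$, does one of the following:*

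- *it accepts, and $y\in P$;*
- *it returns an inequality of at most $\varphi$ bits that is violated by $y$ and satisfied by $\hat y$.*

*Then $\hat y$ can be computed deterministically with $(k\varphi)^{O(1)}$ time and queries.*

*Proof.* Non-emptiness of a polyhedron of known facet complexity can be decided in oracle-polynomial time from a strong separation oracle [GLS88, Theorem 6.4.1].

Assume that $\hat y_1,\dots,\hat y_{i-1}$ are known. To test whether $\hat y_i\le\tau$, run this algorithm with the explicit constraints $y\in Y$, $y_j=\hat y_j$ for $j<i$, and $y_i\le\tau$. Pass a query to our oracle only if it satisfies the explicit constraints, and stop at the first acceptance.

An accepted point lies in $P$ and proves $\hat y_i\le\tau$. If no point is accepted, all answers are valid for the empty polyhedron, so the algorithm reports emptiness. The same answers are valid for the polyhedron defined by the returned inequalities, which must therefore be empty too. Then $\hat y$ violates one of them, and this can only be $y_i\le\tau$.

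The vertex $\hat y$ has $(k\varphi)^{O(1)}$ bits. Binary search followed by continued fraction rounding therefore recovers $\hat y_i$. $\square$

**Lemma 5.** *Let $\rho=1+\varepsilon$ with $0<\varepsilon\le1$, or let $\rho=2k+2$. There is a procedure $\mathrm{Test}(z,K)$ that either fails or returns a direction with $N(y,z)\le\rho K$. If $D(z)\le K$, it fails with probability at most $\delta$. Its expected time is $m(k\Lambda_K)^{O(1)}\log(1/\delta)$, multiplied by $(17/\varepsilon)^{k+1}$ in the first case.*

*Proof.* Take $(a,\beta)=(k,\varepsilon/3)$ in the first case and $(a,\beta)=(1,2k)$ in the second. Let $Q=(k\Lambda_K)^{O(1)}$ be the query bound of Lemma 4 for the constraints of $\Pi$, and put $K'=\lceil4Q(1+\beta)K\rceil$.

*One trial:* We run the algorithm of Lemma 4 to compute $y(S)$ for the sample $S$ of Lemma 3, and abort if it exceeds its time or query bound. Membership in $S$ is decided only when needed, and the members found so far are stored.

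For a query $y$, apply Theorem 2 to the lengths $c_e+y\cdot r_e$, with parameter $K'$ and accuracy $1$. These lengths have a common denominator, so $V(y)$ is the set of paths of length at most some computable $x$. There are two cases.

- *Light query, $A(x)<K'$.* By (1), $\mathcal H(x)=V(y)$. Select each index independently with probability $\theta$ and decode it. Discard blanks. Also discard paths that were violated at an earlier light query, since their membership has already been decided. Store the remaining paths as members of $S$. Now all of $S\cap V(y)$ is stored. Return one of its constraints, or accept if it is empty.
- *Heavy query, $A(x)\ge K'$.* Here $|\mathcal H(x)|\ge K'/2$. Decode uniformly random indices until one is not a blank, and return the constraint of that path. The path is uniform in $\mathcal H(x)$. This step neither inspects nor changes $S$.

Only the vectors $(r_p,c_p)$ are needed for these steps. A light query selects $\theta A(x)=O(kQ)$ indices in expectation, and they are generated by geometrically distributed skips [BF13]. A heavy query needs at most two attempts in expectation. Thus a trial takes expected time $m(k\Lambda_K)^{O(1)}$.

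*Success probability:* Let $D(z)\le K$. Each membership decision is made at most once and uses a fresh coin. We may therefore regard $S$ as drawn in advance, independently of the coins used in heavy queries.

Condition on a sample $S$ for which the conclusion of Lemma 3 holds. Let $P$ be its feasible region in $Y$, so that $\hat y=y(S)$. Light queries meet the requirements of Lemma 4. Whatever the history, a heavy query returns a constraint violated by $\hat y$ with probability at most
$$\frac{(1+\beta)K}{K'/2}\le\frac1{2Q}.$$
So with conditional probability at least $1/2$ all answers meet the requirements, and the trial finds $\hat y$. Altogether, a trial finds a direction with $N(y,z)\le(1+\beta)K$ with probability at least $\sigma/2$.

*Verification:* Run $\lceil(2/\sigma)\ln(1/\delta)\rceil$ independent trials. For each resulting direction, estimate $N(y,z)$ by Theorem 2 with parameter $\lfloor\rho K\rfloor+1$. Use accuracy $\varepsilon'=\varepsilon/3$ in the first case and $\varepsilon'=1/(2k+1)$ in the second. Return a direction whose estimate is at most $\rho K$, and fail if there is none.

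By (1), a returned direction has $N(y,z)\le\rho K$. Since $(1+\varepsilon')(1+\beta)\le\rho$, the result of a successful trial passes the check. Finally, $1/\sigma\le2(17/\varepsilon)^k$ in the first case and $1/\sigma<6$ in the second, which gives the time bound. $\square$

*Proof of Theorem 3.* Put $\zeta=\varepsilon/3$ and $\rho=1+\varepsilon/3$ for (a), and put $\zeta=1/(2k+2)$ and $\rho=2k+2$ for (b). Call $\mathrm{Test}(z,K_j)$ for $K_1=1$ and $K_{j+1}=\lfloor(1+\zeta)(K_j+1)\rfloor$ until a direction is returned.

The first $K_j\ge D(z)$ is reached after $O(\Lambda/\zeta)$ calls and is at most $(1+\zeta)D(z)$. With probability at least $1-\delta$ we stop no later than this call. Then $N(y,z)\le\rho(1+\zeta)D(z)$, which is within the claimed bound in both cases.

Each later call also succeeds with probability at least $1/2$, while the time per call grows only polynomially in $j$. This gives the expected time. $\square$

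### 4.3 Limits

Computing $D(z)$ exactly is #P-hard even if all resources are zero, since it then counts the paths below a cost threshold [MSW13]. For an unbounded number of resources, approximation is hard as well.

**Theorem 4.** *If $k$ is part of the input, then for every constant $\rho\ge1$ it is NP-hard to find a direction with $N(y,z)\le\rho D(z)$.*

*Proof.* Hitting Set is NP-hard to approximate within any constant factor [DS14]. Given a non-empty family of non-empty subsets of $[1..k]$, set all limits to $k$ and let $z=2$. The graph consists of parallel $s$-$t$ edges.

For each element $i$, take an edge of cost $3$ that uses $0$ units of resource $i$ and $k$ units of every other resource. It is counted in $N(y,2)$ exactly when $y_i\ge1/k$.

For each set $F$, take $k+1$ edges of cost $1$ that use $k+1$ units of each resource in $F$ and $k$ units of every other resource. They are counted exactly when $\sum_{i\in F}y_i\le1$.

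If $y$ is twice the incidence vector of a hitting set, then $N(y,2)$ is the size of that set. Conversely, if $N(y,2)\le k$, then no edge of the second kind is counted, and $\{i:y_i\ge1/k\}$ is a hitting set of size $N(y,2)$. If $N(y,2)>k$, the whole ground set is a smaller hitting set. $\square$

## 5 Closing the Gap

The best direction depends on $OPT$, which we do not know. We therefore fix a budget of paths and search for the highest level that the budget can pay for.

**Theorem 5.** *For fixed $k$, a Las Vegas algorithm solves CSP after ranking at most $5D$ paths in expectation, in expected time*
$$O(D)+m\,\Lambda_D^{O(1)}.$$
*For arbitrary $k$, a Las Vegas algorithm ranks at most $9(k+1)D$ paths in expectation and takes expected time $O(k^2D)+m(k\Lambda_D)^{O(1)}$. Neither algorithm needs to know $D$ or a feasible path.*

*Proof.* We use Lemma 5 with $\rho=9/8$ for the first claim and $\rho=2k+2$ for the second. In both cases let $\delta=1/(20\lceil\log_2(nC+2)\rceil)$. Round $j=0,1,\dots$ has the budget $K=2^j$ and three steps.

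1. Start with $lo=-1$ and $hi=nC+1$. While $hi-lo>1$, call $\mathrm{Test}(z,K)$ for $z=\lfloor(lo+hi)/2\rfloor$. If it returns a direction, keep it as $y$ and set $lo=z$. Otherwise set $hi=z$.
2. If $lo\ge0$, list all paths with $L_p(y)\le lo$.
3. If the list contains a feasible path of cost at most $lo$, output the cheapest one. Otherwise report infeasibility if $lo=nC$, and go to the next round if $lo<nC$.

*Correctness:* Every feasible path of cost at most $lo$ is on the list. A feasible instance has a simple optimal path, which costs at most $nC$. Hence any answer given is correct, whatever the random choices.

*Number of ranked paths:* Round $j$ lists at most $\rho2^j$ paths. Let $j_0=\lceil\log_2D\rceil$. In a round $j\ge j_0$, every level $z\le z^*$ has $D(z)\le K$. With probability at least $19/20$, no test at such a level fails. Then $hi>z^*$ throughout, the search ends with $lo\ge z^*$, and the algorithm stops. The expected number of listed paths is therefore at most
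$$\rho\,2^{j_0}\Big(2+\sum_{i\ge1}(2/20)^i\Big)<\frac{38}{9}\,\rho D.$$
This is less than $5D$ and $9(k+1)D$, respectively.

*Running time:* Eppstein's algorithm [Epp98] lists implicit representations of all paths up to a given length in time $O(m+n\log n)$ plus constant time per path. It also evaluates an additive edge quantity in constant time per path. So step 2 takes $O(k)$ operations per path after near-linear preprocessing. The tests of round $j$ take expected time $m(k(\Lambda_D+j))^{O(1)}$, and round $j_0+i$ is reached with probability at most $20^{-i}$. Summing over the rounds proves the theorem. $\square$

## 6 Conclusion

The multipliers that give the best lower bound can be exponentially worse for ranking than the best direction. For a fixed number of resources, a nearly best direction for any given level can be found in time near-linear in the graph size and polylogarithmic in the number of paths it ranks. This yields an exact algorithm whose expected number of ranked paths is within a factor five of the best direction in hindsight.

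The comparison is with path ranking only. Labeling methods with dominance can be faster on other instances, for example when the weights are small. We have not implemented the algorithm, and its polylogarithmic factors are large. It remains open whether the direction can be found deterministically in comparable time, and whether a similar guarantee holds in cyclic graphs when only simple paths are counted.
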